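# A short convergence proof for the cascade network of multiplexed dual output discrete perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short proof of the convergence theorem of Genç and Güzeliş for their cascade of discrete perceptrons. As in the original proof, the weights are real and each stage is assumed to find a semicorrect separation of minimal error. The neuron that outputs 0 on every sample is excluded from this minimization. The exclusion is tacit in the original work, and the theorem is shown to be false without it. Under these conditions, the number of errors always falls below its current value within two stages. Hence, on any finite sample set with $k\ge1$ samples labeled 1, the algorithm reaches zero error with at most $2k$ neurons. This bound is attained for every $k$.

**Key words:** Discrete perceptron, cascade model, constructive learning, convergence, parity machine

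## 1. Introduction

A single discrete perceptron can reproduce the labels of a finite sample set only when a hyperplane separates the two classes. Constructive algorithms overcome this limit by adding neurons one at a time, and each such algorithm needs a proof that the additions come to an end.

In sequential learning [1] and its real-valued extension CARVE [2], each neuron cuts off samples of a single class. These samples are then discarded, so the training set shrinks at every stage. In tilinglike learning [3] and the offset algorithm [4], no sample is discarded. Each neuron is trained on the errors of its predecessor, and the network computes the parity of the neurons' outputs. For binary inputs [3], and for real inputs in general position [5], these neurons can be chosen so that the error decreases at every stage; see the account in [6]. A related existence result for NetLines is proved in [7] by constructing a neuron that learns at least one more sample.

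The cascade of Genç and Güzeliş [8] combines the two approaches. Each neuron is trained on the errors of its predecessor, but it must be *semicorrect*, meaning that all its errors are of one type. Under this constraint even an optimal neuron may increase the error, so the results above do not apply. Convergence is nevertheless asserted in [8, Theorem 2]. The proof given there, which is the only one known to the present author, uses a complexity measure defined by four cases, an auxiliary theorem on that measure, an argument on convex hulls, and a second count for the stages at which the complexity stays constant. It states no bound on the network size.

The proof presented here needs only the number of errors, compared across two stages. The idea of trying a separator again at the next stage, and improving it at the nearest samples, comes from cases 1(b) and 1(c) of the proof in [8]. The new observation is that moving the separator past one sample already gives fewer errors than there were two stages earlier. This replaces all the machinery listed above and yields a sharp bound.

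Section 2 describes the model in terms of sets. Section 3 states the algorithm and proves its convergence. Section 4 shows by examples that the all-zero neuron must be excluded and that the bound is sharp. Section 5 concludes the paper.

## 2. Model

Let $X\subset\mathbb{R}^p$ be a finite set of samples, with $p\geq1$. No general position assumption is made. A binary function on $X$ is identified with the set of samples on which it equals 1, so that the ex-or operation $\oplus$ becomes the symmetric difference $\triangle$.

**Definition 1 (Cut)** *A cut is a set of the form $H=\{\mathbf x\in X \mid \mathbf w^{\mathrm T}\mathbf x>\theta\}$, with $\mathbf w\in\mathbb{R}^p$ and $\theta\in\mathbb{R}$. The cuts $\emptyset$ and $X$ are called constant.*

Thus the cuts are the functions that one neuron can realize. Since $X$ is finite, $\theta$ can be raised slightly, without changing $H$, so that no sample lies on the hyperplane. Negating $\mathbf w$ and $\theta$ then gives the cut $X\setminus H$, which is the dual output of the neuron.

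**Definition 2 (Semicorrect cut)** *The error of a cut $H$ for a target $A\subseteq X$ is $|A\triangle H|$. The cut is semicorrect for $A$ if $H\subseteq A$ or $A\subseteq H$.*

This is Definition 2 of [8], where $H\setminus A$ and $A\setminus H$ are denoted by $F^-$ and $F^+$.

The network consists of $m$ neurons, with cuts $H_1,\dots,H_m$ and outputs $z_1,\dots,z_m$. The multiplexer of neuron $j$ passes either $z_j$ or its complement $\bar z_j$, according to a selector signal $u_j$:

$$u_m=0,\qquad u_{j-1}=\bar u_j\,z_j+u_j\,\bar z_j=u_j\oplus z_j\quad(1\le j\le m). \tag{1}$$

The output of the network is $u_0=z_1\oplus\dots\oplus z_m$.

Let $A_0$ be the set of samples labeled 1, and put

$$A_j=A_{j-1}\triangle H_j. \tag{2}$$

Then $A_j$ is both the error set of neuron $j$ and the target of neuron $j+1$. By Eqs. (1) and (2), the network misclassifies exactly the samples in

$$A_0\triangle H_1\triangle\cdots\triangle H_m=A_m. \tag{3}$$

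## 3. Algorithm

The algorithm of [8] is restated in Table 1.

**Table 1.** The learning algorithm in set notation.

| Step | Action |
|---|---|
| 1 | Set $j=1$. |
| 2a | If $A_{j-1}$ is a cut, set $H_j=A_{j-1}$, $A_j=\emptyset$, and $m=j$, and stop. |
| 2b | Otherwise, choose a nonempty cut $H_j$ that is semicorrect for $A_{j-1}$ and whose error is no greater than that of any nonconstant semicorrect cut. |
| 3 | Set $A_j=A_{j-1}\triangle H_j$, increase $j$ by 1, and return to Step 2a. |

Step 2b is worded so that it covers minimization both with and without the constant cut $X$. Ties may be broken arbitrarily. In [8] the minimum is sought with a constrained pocket algorithm, and the convergence proof assumes that it is found. The same assumption is made here.

The word "nonempty" does not appear in the algorithm as printed in [8], but the worked example there follows this convention. At the third stage of [8, Table 5], the target consists of one sample. The empty cut would make one error, yet the cut chosen makes four. Section 4.1 shows that the convention cannot be dropped.

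### 3.1. Convergence of the algorithm

Only one geometric fact is needed.

**Lemma 1** *Every nonempty cut $H$ contains a sample $\mathbf v$ such that $H\setminus\{\mathbf v\}$ is a cut.*

**Proof** Represent $H$ by a hyperplane that contains no sample. Small changes of $\mathbf w$ then leave $H$ unchanged. We may therefore choose $\mathbf w$ outside the finitely many hyperplanes $\mathbf w^{\mathrm T}(\mathbf x-\mathbf x')=0$, where $\mathbf x\ne\mathbf x'$ are samples. Raising $\theta$ to the least value of $\mathbf w^{\mathrm T}\mathbf x$ on $H$ now removes exactly one sample. □

In particular, Step 2b can always be carried out. If $A_{j-1}$ is not a cut, then $|X|\ge2$, and Lemma 1 applied to $X$ gives two nonconstant cuts $X\setminus\{\mathbf v\}$ and $\{\mathbf v\}$. The second is semicorrect if $\mathbf v\in A_{j-1}$, and the first is semicorrect otherwise.

**Theorem 1** *For every finite $X\subset\mathbb{R}^p$ and every $A_0\subseteq X$, every run of the algorithm in Table 1 stops with zero output error. If $A_0\neq\emptyset$, the network has at most $2|A_0|$ neurons.*

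**Proof** If $A_0=\emptyset$, the algorithm stops at once. Otherwise, consider any nonempty $A=A_j$ in the run, and let $H=H_{j+1}$. We show that

$$|A_{j+1}|<|A|\quad\text{or}\quad|A_{j+2}|<|A|. \tag{4}$$

If $H\subseteq A$, then $A_{j+1}=A\setminus H$ is smaller than $A$, because $H$ is nonempty.

Otherwise $A\subsetneq H$ and $A_{j+1}=H\setminus A$. Let $H'=H\setminus\{\mathbf v\}$ be the cut given by Lemma 1. It is nonconstant, since $|H|\ge2$. We must have $\mathbf v\in A$, for otherwise $H'$ would contain $A$ and have a smaller error than $H$, contrary to Step 2b. Consequently, $H'$ contains $H\setminus A=A_{j+1}$. So $H'$ is semicorrect for $A_{j+1}$, and its error set is

$$H'\setminus A_{j+1}=A\setminus\{\mathbf v\}.$$

Stage $j+2$ does at least as well as $H'$, whether it uses Step 2a or Step 2b. Hence $|A_{j+2}|\le|A|-1$, which proves Eq. (4).

Applying Eq. (4) at most $|A_0|$ times gives $A_m=\emptyset$ for some $m\le2|A_0|$. Then $H_m=A_{m-1}$, so the algorithm stops at Step 2a of stage $m$. By Eq. (3), no sample is misclassified. □

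This completes the proof of [8, Theorem 2]. The remaining results are supplementary.

### 3.2. Relaxing the search

The minimality required in [8] might also be read as minimality within one error type, the type being chosen freely at each stage. The same lemma gives convergence under this reading, and under a still weaker rule.

**Theorem 2** *Suppose that Step 2b may choose either any nonempty cut contained in $A_{j-1}$, or any cut of least size containing $A_{j-1}$. Then every run stops with zero output error.*

**Proof** Let $h(A)$ be the least size of a cut containing $A$. For a single sample, this is Tukey's half-space depth [9].

A choice of the first kind replaces $A$ by a proper subset, so it lowers $|A|$ and does not raise $h(A)$. A choice $H$ of the second kind has $|H|=h(A)$, and by minimality the sample $\mathbf v$ of Lemma 1 lies in $A$. The new target $H\setminus A$ is then contained in the cut $H\setminus\{\mathbf v\}$, so $h$ decreases.

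Thus the pair $(h(A),|A|)$ of nonnegative integers decreases lexicographically at every use of Step 2b. The run must therefore reach Step 2a with a target that is a cut, and Eq. (3) gives zero error. □

## 4. Examples

Both examples lie on the real line, where the cuts are the initial and final segments of $X$.

### 4.1. The empty cut

Let $X=\{1,2,3,4,5\}$ and $A_0=\{3\}$. The only cut contained in $A_0$ is $\emptyset$, with error 1. Every cut containing $A_0$ has error at least 2. If the empty cut were admitted, it would be the unique minimizer. The target would then never change, and the algorithm would never stop.

The algorithm of Table 1 instead takes, say, $H_1=\{3,4,5\}$, followed by $H_2=\{4,5\}$. The sizes of $A_0,A_1,A_2$ are $1,2,0$, so the second alternative in Eq. (4) is needed.

Choosing the empty cut forever is the only way in which the algorithm, read literally, can fail. Stages that choose $\emptyset$ leave the target unchanged, and all other stages obey Table 1. By Theorem 1, there are at most $2|A_0|$ of the latter when $A_0\ne\emptyset$.

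### 4.2. Alternating labels

Let $k\ge1$, $X=\{1,2,\dots,2k+1\}$, and $A_0=\{2,4,\dots,2k\}$. The label changes across each of the $2k$ gaps between consecutive samples. The output $z_1\oplus\dots\oplus z_m$ can change across a gap only if some $z_j$ does, and each $z_j$ changes across at most one gap. Every correct network therefore has at least $2k=2|A_0|$ neurons, so the bound of Theorem 1 is attained.

## 5. Conclusion

The convergence of the cascade algorithm of [8] follows from one exchange argument. A stage either lowers the error at once, or provides a separator which, moved past one sample, lowers it at the next stage. With real weights, exact minimization at each stage, and the necessary exclusion of the all-zero neuron, at most $2k$ neurons are built for $k\ge1$ samples labeled 1, and this bound is sharp. Like the original theorem, the result does not address quantized weights or the time that the pocket algorithm needs to find each minimum.
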